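# Column Selection, Helly's Theorem, and Noisy Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fitting of $K$ subspaces of dimension $r$ to a data matrix when the noise is arbitrary and the subspaces may be dependent. Every matrix is shown to contain a set of columns, of size depending only on $K$, $r$ and $\varepsilon$, that determines the best achievable maximum error up to a factor $1-\varepsilon$. This size is doubly exponential, and necessarily so. The same growth governs computation: unless $\mathrm{FPT}=\mathrm{W}[1]$, even an exponentially crude approximation needs doubly exponential time in the parameters, although the noise-free problem is singly exponential.

These results rest on a proof of the conjecture of Gao, Langberg, and Schulman that Helly's theorem holds for unions of $k$ convex sets in $\mathbb R^d$ after an $\varepsilon$-enlargement. For fixed $\varepsilon$, $d\ge2$ and $k\ge \max(d^2,6)$, we show that the Helly number is $2^{k^{\Theta(d)}}$.

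## I. Introduction

Two questions meet in this paper. One comes from data analysis: how much can a few columns of a matrix reveal about a union of subspaces lying near all of its columns? The other comes from convexity: what remains of Helly's theorem when each set is a union of several convex pieces? The link is that a column is close to the first subspace, *or* to the second, and so on, and in suitable coordinates each alternative is a convex condition.

Aldroubi, Hamm, Koku, and Sekmen [1] showed that every exact CUR decomposition yields the correct clustering of generic, noise-free data from independent subspaces. They ended by asking for methods that withstand noise and do not need independence. Guarantees of this kind are known under random models with conditions on the angles between the subspaces [2], [3]. Our concern is what can be done, and at what price, with no such conditions.

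In that generality the problem is also called *projective clustering*. It is NP-hard [4]. There is an approximation scheme whose running time is a polynomial of degree growing with $K$ and $r$ [5]. Noise-free data can be clustered in time singly exponential in the parameters [6], and the analogous problem with points in place of subspaces has a singly exponential approximation scheme [7]. Bentert et al. [8] proved that exact least-squares fitting is W[1]-hard and asked about parameterized approximation.

The usual route to approximation is a *coreset*, a small set of columns such that any subspaces fitting it also fit the whole matrix. Har-Peled [9] showed that small coresets do not exist even for two planes in $\mathbb R^3$. They exist for integer data, with size growing with the magnitude of the entries [10], [11], [12]. We ask less of the selected columns, namely that they be almost as hard to fit as the whole matrix. Such columns always exist.

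### A. Paper Contributions

- We prove the Helly-type conjecture of Gao, Langberg, and Schulman [13], in the form recorded by Bárány and Kalai [14, Conjecture 3.6]. A lower bound shows that our estimate of the Helly number has the right order in the second exponent when $k\ge d^2$ (Theorem 1).
- We show that $2^{2^{\mathrm{poly}(Kr/\varepsilon)}}$ columns of any real matrix determine its distance from the union-of-subspaces model. The bound is independent of the size of the matrix and of its entries, and doubly exponential growth is necessary (Theorem 3).
- We prove a doubly exponential lower bound on the time needed to approximate ordinary, unconstrained subspace clustering, even within an exponential factor (Theorem 4). It assumes only $\mathrm{FPT}\ne\mathrm{W}[1]$, and it applies to any method that outputs a similarity matrix. A doubly exponential algorithm for the same decision problem follows from Theorem 3.

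### B. Layout

Section II fixes notation. Section III states the results on convex sets, and Section IV those on subspace clustering. Section V treats special cases. The proofs are collected in Section VI, and Section VII lists open questions.

## II. Preliminaries

### A. Definitions and Basic Facts

Vector norms are Euclidean unless marked otherwise, and $\Pi_E$ is the orthogonal projection onto $E$.

**Definition 1 (Fitting error).** For $\mathbf W=[w_1\cdots w_n]\in\mathbb R^{m\times n}$ and integers $K,r\ge1$, let
$$\operatorname{opt}(\mathbf W)=\min_{S_1,\dots,S_K}\ \max_i\ \min_j\ \operatorname{dist}(w_i,S_j),$$
where the $S_j$ are linear subspaces of dimension at most $r$.

**Definition 2 (Enlargement).** For a convex set $P$, let $P^\varepsilon=P+\varepsilon(P-P)$. A *$k$-union* is a set $F$ given as a union of at most $k$ convex *pieces*, and $F^\varepsilon$ is the union of the enlarged pieces.

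If an affine map $f$ satisfies $\|f\|\le\rho$ on $P$, then $\|f\|\le(1+2\varepsilon)\rho$ on $P^\varepsilon$.

**Definition 3 (Helly number).** Let $h(d,k,\varepsilon)$ be the least $h$ with the following property. Whenever every $h$ or fewer members of a finite family of $k$-unions in $\mathbb R^d$ have a common point, the $\varepsilon$-enlargements of all members have a common point.

A *slab* is a set $\{v:|f(v)|\le1\}$ with $f$ a real affine function. A set *splits* a finite set $\tau$ if it contains some but not all of its points. We write $\operatorname{osc}_\tau f=\max_\tau f-\min_\tau f$.

We use the theorems of Helly and Carathéodory, the minimax theorem for finite games, and the *net theorem* [15]. The last says that for a set system of VC dimension $D$ and a probability measure, a random sample of $O((D/\eta)\log(2D/\eta))$ points meets every set of measure at least $\eta$, with probability at least $1/2$. Intersections of $K$ halfspaces in $\mathbb R^d$ have VC dimension $O(dK\log 2K)$.

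### B. Assumptions

Nothing is assumed about the data, the noise, or the position of the subspaces. In statements about running time, the entries of $\mathbf W$ are rational and $|\mathbf W|$ is their total binary length. The hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ says that no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $g(k)N^{O(1)}$ with $g$ computable.

## III. Helly's Theorem for Unions of Convex Sets

Without enlargement there is no Helly theorem even for pairs of intervals. The sets $[1,n]\setminus(i-\frac23,i+\frac23)$, $i=1,\dots,n$, have no common point, yet any $n-1$ of them do. The conjecture of Gao, Langberg, and Schulman is that $h(d,k,\varepsilon)$ is finite for every $\varepsilon>0$.

**Theorem 1.** *(i) For all $d,k\ge1$ and $0<\varepsilon\le1$,*
$$h(d,k,\varepsilon)\le(2/\varepsilon)^{(2dk)^{O(d)}}.$$
*(ii) Let $d\ge2$, $k\ge6$, $a=\lfloor d/2\rfloor$ and $q=\lfloor k/2\rfloor-2$. For every $\varepsilon>0$,*
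$$h(d,k,\varepsilon)\ge2^{\binom{a+q}{a}}.$$

Since $\binom{a+q}{a}\ge(1+q/a)^a$, it follows that $\log\log h(d,k,\varepsilon)=\Theta(d\log k)$ for fixed $\varepsilon\le 1$, $d\ge2$ and $k\ge\max(d^2,6)$.

The main tool is a statement about a single measure. A centerpoint lies in every convex set of measure greater than $d/(d+1)$. After a bounded change of density, one point almost lies in every convex set of measure at least $\eta$, however small $\eta$ is.

**Theorem 2.** *Let $d\ge 1$ and $0<\eta,\varepsilon\le1$. There is $\Lambda\le(2/\varepsilon)^{(2d/\eta)^{O(d)}}$ with the following property. For every finitely supported probability measure $\mu$ on $\mathbb R^d$, there are a probability measure $\nu\le\Lambda\mu$ and a point $v^*$ such that*
$$v^*\in P^\varepsilon\quad\text{for every convex set $P$ with }\nu(P)\ge\eta.$$

Earlier Helly theorems for unions of convex sets assume that the intersections of members also have bounded complexity [16], [17], [18]. Without that assumption, Alon and Kalai [17] obtain a bounded number of piercing points, whereas Theorem 1 gives one.

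Several ingredients of our proofs are borrowed. The passage from a family of sets to a measure follows Alon and Kleitman [19]. Lemma 2 is a weak form of the partition theorem [20], proved by Clarkson's sampling argument [21]. The maximal volume principle comes from skeleton approximation [22], and the removal of the ambient dimension is in the spirit of [23]. Theorem 2 is related in spirit to Ramsey results on rapidly growing point sequences [24]. The lower bounds use geometric progressions of scales as in [9], arranged along the binomial decompositions of Bentley and Saxe [25].

## IV. Subspace Clustering via Column Selection

**Theorem 3.** *(i) Let $0<\varepsilon<1$. Every real matrix $\mathbf W$ has a submatrix $C$ consisting of at most $H(K,r,\varepsilon)=2^{2^{\mathrm{poly}(Kr/\varepsilon)}}$ of its columns such that*
$$(1-\varepsilon)\operatorname{opt}(\mathbf W)\le\operatorname{opt}(C)\le\operatorname{opt}(\mathbf W).$$
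*(ii) Let $a\ge q\ge1$, $K\ge14a$, $m\ge4q+9$ and $r=m-1$. For every $\alpha\ge1$ there is a matrix $\mathbf W$ with $m$ rows and $\operatorname{opt}(\mathbf W)>\alpha$, such that $\operatorname{opt}(C)\le1$ for every submatrix $C$ of fewer than $2^{\binom aq}$ columns.*

Taking $a=2q$ shows that $2^{2^{\Omega(K+r)}}$ columns may be needed, whatever approximation factor is allowed. Part (i) is consistent with [9], because the best subspaces for $C$ need not fit $\mathbf W$.

The next theorem shows that the double exponential is not an artifact of selecting columns.

**Theorem 4.** *Let $r=m-1$, and consider the problem of distinguishing $\operatorname{opt}(\mathbf W)\le1$ from $\operatorname{opt}(\mathbf W)>2^n$. If $\mathrm{FPT}\ne\mathrm W[1]$, then:*

*(i) for each fixed $m\ge17$ and $0<\gamma<\lfloor(m-9)/8\rfloor$, it cannot be solved in time $2^{K^\gamma}|\mathbf W|^{O(1)}$;*

*(ii) it cannot be solved in time $2^{2^{o(K+m)}}|\mathbf W|^{O(1)}$.*

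As usual in parameterized complexity, $o(x)$ means $x/\psi(x)$ for a computable, nondecreasing, unbounded $\psi>0$. The reduction is deterministic, so randomized algorithms are also excluded unless Clique has a randomized fixed-parameter algorithm.

Doubly exponential time is sufficient, even for a small gap.

**Corollary 1.** *There is a zero-error randomized algorithm that, given $\mathbf W$, $K$, $r$ and $0<\varepsilon<1$, outputs a true statement among "$\operatorname{opt}(\mathbf W)>1$" and "$\operatorname{opt}(\mathbf W)\le1/(1-\varepsilon)$". Its expected running time is $2^{2^{\mathrm{poly}(Km/\varepsilon)}}|\mathbf W|^{O(1)}$.*

## V. Special Cases

### A. Noise-Free Data

To decide whether $\operatorname{opt}(\mathbf W)=0$, maintain $K$ spans, initially zero. Pick a column outside all of them, and branch over the spans of dimension less than $r$ that it could join. This standard search [6] has at most $(K+1)^{Kr}$ nodes. If it fails, the columns it picked form a submatrix $C$ with $\operatorname{opt}(C)>0$. Theorems 3 and 4 therefore show that noise costs a full additional exponential, both in columns and in time.

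### B. Least Squares and Similarity Matrices

The least-squares cost of a partition of the columns into $K$ parts is the total squared distance of the columns from the best $r$-dimensional subspace of their part. As in [1], a similarity matrix of the partition is a symmetric matrix whose $(i,j)$ entry is nonzero exactly when $w_i$ and $w_j$ are in the same part.

**Corollary 2.** *If $\mathrm{FPT}\ne\mathrm W[1]$, then no algorithm with a running time listed in Theorem 4 always returns a similarity matrix of a partition whose least-squares cost is within a factor $2^n$ of the minimum.*

In particular, subspace clustering has no analogue of the $2^{\mathrm{poly}(K/\varepsilon)}$ scheme for $K$-means [7], even with $2^{\mathrm{poly}(K,m,1/\varepsilon)}$ as the parameter dependence.

### C. Piercing Convex Sets

There is no exact Helly theorem for piercing general convex sets by $K\ge2$ points, and it fails in most cases even for boxes [26]. Enlargement restores it without any additional points.

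**Corollary 3.** *If every $h(Kd,K,\varepsilon)$ or fewer members of a finite family of convex sets in $\mathbb R^d$ can be pierced by $K$ points, then the $\varepsilon$-enlargements of all members can be pierced by $K$ points.*

## VI. Proofs

### A. Some Useful Lemmata

The first two lemmas serve the upper bounds.

**Lemma 1.** *(i) A finite set $X$ of vectors contains a basis of its span in which every member of $X$ has coefficients in $[-1,1]$.*

*(ii) If every column of $\mathbf W$ is within distance $1$ of one subspace of dimension at most $k$, then some $k$ or fewer columns span a subspace within distance $k+1$ of every column.*

*Proof.* For (i), take a basis of maximal volume and apply Cramer's rule.

For (ii), we may assume $\operatorname{rank}\mathbf W>k$. Take $k$ columns of maximal $k$-volume, and let $x$ be a column outside their span. The projections of these $k+1$ columns onto the given subspace are linearly dependent. Scaling the dependence so that its largest coefficient is $1$ shows that one of the $k+1$ columns is within $k+1$ of the span of the others. Volume is base times height, and the base opposite $x$ is the largest. Hence $x$ has the smallest height. ∎

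**Lemma 2.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$, and let $0<\gamma\le1$. There is a probability distribution $\pi$ on subsets $\tau\subset\operatorname{supp}\mu$ with $\mu(\tau)\ge(\gamma/2d)^{22d^2}$, such that each slab splits $\tau$ with probability at most $\gamma$.*

*Proof.* We may assume the support has at least two points. Each way of splitting it by a halfspace is realized by a hyperplane that misses it. Fix one such hyperplane for each splitting. A slab is an intersection of two halfspaces. By the minimax theorem, it therefore suffices to find, for any distribution on these hyperplanes, a set $\tau$ of the stated measure that is separated with probability at most $\gamma/2$.

Draw $N=\lceil(2d/\gamma)^{10}\rceil$ hyperplanes independently, and add the $2d$ facet hyperplanes of a cube containing the support. Call the convex hull of $d+1$ points, not necessarily distinct, a *described simplex* if each point is the unique intersection of $d$ of these hyperplanes. There are at most
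$$t=(N+2d)^{d(d+1)}\le(2d/\gamma)^{22d^2}$$
descriptions. A hyperplane *cuts* a simplex if the simplex has points strictly on both sides.

Fix a description and condition on the draws that it uses. If its simplex is cut with probability greater than $\gamma/2$, it escapes all other draws with probability at most $\exp(-\gamma(N-d(d+1))/2)<1/t$. So for some outcome, every described simplex that is cut by no draw is cut with probability at most $\gamma/2$.

These simplices cover the support. Indeed, a support point lies in a closed cell of the arrangement inside the cube, and by Carathéodory's theorem it lies in the hull of $d+1$ vertices of that cell. One of the simplices thus has measure at least $1/t$, and we let $\tau$ consist of its support points. ∎

The next two lemmas serve the lower bounds. A *test* is an inequality $|v-c|\le\rho$ in one real variable, with $\rho>0$. Its *$A$-relaxation* is $|v-c|\le A\rho$. A *clause* is a list of tests, satisfied when at least one of them holds. We construct short clauses in few variables that force the variables to encode a long binary string, even after relaxation.

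**The encoding.** Let $T\subset\mathbb Z_{\ge0}^a$ be a set of $b\ge1$ vectors, each with coordinate sum at most $q$. Order $T$ lexicographically and identify it with $\{1,\dots,b\}$. For $1\le\ell\le a$, a *block of level $\ell$* is a maximal set of members with the same first $\ell$ coordinates. Blocks are intervals, and those of level $a$ are singletons.

The initial segment ending at $t=(t_1,\dots,t_a)$ is the disjoint union of $\{t\}$ and the blocks with prefixes $(t_1,\dots,t_{\ell-1},i)$, where $1\le \ell\le a$ and $i<t_\ell$. This *standard decomposition* has at most $q+1$ blocks. If $T\subset\{0,1\}^a$, it has at most two blocks of each level.

Fix $0<\theta\le1/2$. We use $2a$ variables $v_{\ell,+}$ and $v_{\ell,-}$. Let $y$ be a binary string of length $|y|\le b$, and let $B\subset\{1,\dots,|y|\}$ be the $i$-th block of level $\ell$. Let $\operatorname{val}(y,B)$ be the integer whose binary digits are the entries of $y$ in $B$. Put
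$$e_+(y,B)=(i-1)2^b+1+\operatorname{val}(y,B),\qquad e_-(y,B)=i2^b-\operatorname{val}(y,B).$$
Both lie in $((i-1)2^b,\,i2^b]$, so exponents increase strictly from block to block within a level. Let $p_\pm(y,B)$ be the sum of $\theta^{e_\pm(y,B')}$ over the blocks $B'$ of level $\ell$ that precede $B$. Writing $e=e_\pm(y,B)$ and $p=p_\pm(y,B)$, define the two *opposite* tests
$$\mathrm{Eq}_\pm(y,B):\ |v_{\ell,\pm}-p-\theta^e|\le2\theta^{e+1},\qquad \mathrm{Gt}_\pm(y,B):\ |v_{\ell,\pm}-p|\le2\theta^{e+1}.$$

We combine them as follows.

- $\mathrm{Eq}(y)$ is the set of all tests $\mathrm{Eq}_\pm(y,B)$ with $B\subset\{1,\dots,|y|\}$.
- $\mathrm{Not}(y)$ is the clause of all tests $\mathrm{Gt}_\pm(y,B)$ with $B$ in the standard decomposition of $\{1,\dots,|y|\}$. It has at most $2q+2$ tests, and none if $y$ is empty.
- The *step clauses* are $\mathrm{Not}(y)\vee P\vee P'$, for all $|y|<b$, $P\in\mathrm{Eq}(y0)$ and $P'\in\mathrm{Eq}(y1)$.

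For $z\in\{0,1\}^b$, define $v(z)\in[0,2\theta]^{2a}$ by $v(z)_{\ell,\pm}=\sum_B\theta^{e_\pm(z,B)}$, the sum running over all blocks of level $\ell$.

**Lemma 3.** *(i) If $y$ is a prefix of $z$, then $v(z)$ passes every test in $\mathrm{Eq}(y)$. Otherwise $v(z)$ satisfies $\mathrm{Not}(y)$. In particular, $v(z)$ satisfies all step clauses.*

*(ii) If $4A\theta<1$, the $A$-relaxations of opposite tests have no common solution.*

*(iii) Suppose some tests are declared accepted, so that no two opposite tests are accepted and every step clause contains an accepted test. Then for some $z\in\{0,1\}^b$, no test of $\mathrm{Not}(z)$ is accepted.*

*Proof.* (i) A sum of powers of $\theta$ with distinct integer exponents greater than $e$ is at most $2\theta^{e+1}$. This gives the first claim. If $y$ is not a prefix of $z$, let $B$ be the block of the standard decomposition that contains the first disagreement. Then $p_\pm(z,B)=p_\pm(y,B)$, and $e_\pm(z,B)>e_\pm(y,B)$ for one of the two signs. For that sign, $\mathrm{Gt}_\pm(y,B)$ holds.

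(ii) The centers differ by $\theta^e>4A\theta^{e+1}$.

(iii) Suppose all of $\mathrm{Eq}(y)$ is accepted, as is the case for the empty string. Then no test of $\mathrm{Not}(y)$ is accepted. If $|y|<b$, the step clauses force all of $\mathrm{Eq}(y0)$ or all of $\mathrm{Eq}(y1)$ to be accepted. Continue until the length is $b$. ∎

The last lemma turns clauses into columns. The dimension needed depends only on the length of the clauses.

**Lemma 4.** *Consider clauses in $K$ variables, each consisting of at most $s$ tests on distinct variables, with rational data. Let $m\ge2s+1\ge3$, let $\alpha\ge1$ be an integer, and put*
$$R=(3Km)^{2m},\qquad A=2R\alpha,\qquad\Gamma=2R^3\alpha.$$
*In polynomial time one can construct a matrix $\mathbf W$ with $m$ rows, having one column per clause and $K(K(m-2)+1)$ further columns called anchors, such that:*

*(i) for each $v\in[0,1/\Gamma]^K$, some union of $K$ linear hyperplanes is within distance $1$ of all anchors and of the columns of all clauses that $v$ satisfies;*

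*(ii) if $\operatorname{opt}(\mathbf W)\le\alpha$ for $r=m-1$, then some $v\in\mathbb R^K$ satisfies the $A$-relaxations of all clauses.*

*Proof.* Identify a vector in $\mathbb R^m$ with the polynomial $x(t)$ of degree less than $m$ having those coefficients.

Consider a clause with tests $|v_i-c_i|\le\rho_i$, $i\in I$. Let $x_0$ be the interpolating polynomial with $x_0(i)=-c_i/\rho_i$ and $x_0(K+i)=1/\rho_i$ for $i\in I$. The column of the clause is
$$x=x_0+\Big(2A+2+4\max_{t=1,\dots,2K}|x_0(t)|\Big)\,u,\qquad u(t)=\prod_{i\in I}(t-i)(t-K-i).$$
For $j\in\{1,\dots,K\}\setminus I$ we have $|u(j)|\ge1$ and $|u(K+j)|\le R$. Hence
$$|x(j)+v_j\,x(K+j)|\ \begin{cases}=|v_j-c_j|/\rho_j,&j\in I,\\ >A,&j\notin I\text{ and }|v_j|\le1/(2R).\end{cases}\tag{1}$$

Let $\Delta=m\Gamma\max(1,\max|x(-i)|)$, with the inner maximum over all clause columns and $1\le i\le m-2$. For $1\le j\le K$ and $1\le\sigma\le K(m-2)+1$, the anchor $x_{j,\sigma}$ is the polynomial with values
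$$x_{j,\sigma}(j)=0,\qquad x_{j,\sigma}(K+j)=\Gamma,\qquad x_{j,\sigma}(-i)=\Delta\sigma^i\quad(1\le i\le m-2).$$

(i) Use the kernels of the functionals $x\mapsto x(j)+v_jx(K+j)$. Each has norm at least $1$, as one sees from the constant polynomial. Its value on $x_{j,\sigma}$ is $v_j\Gamma\le1$, and (1) handles the satisfied clauses.

(ii) Take $K$ hyperplanes whose union is within $\alpha$ of every column, and fix $j$. One of them is within $\alpha$ of $m-1$ anchors $x_{j,\sigma}$. Write its defining functional of norm one as
$$\varphi(x)=\beta\,x(j)+\beta_0\,x(K+j)+\sum_{i=1}^{m-2}\beta_i\,x(-i).$$
The polynomial $\sigma\mapsto\Gamma\beta_0+\Delta\sum_{i\ge1}\beta_i\sigma^i$ is bounded by $\alpha$ at $m-1$ integers in $[1,Km]$. By Lagrange interpolation its coefficients are at most $R\alpha$ in modulus. So $|\beta_0|\le R\alpha/\Gamma$ and $|\beta_i|\le R\alpha/\Delta$ for $i\ge1$, and these bounds are less than $1/R$.

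The norms of the $m$ evaluation functionals sum to at most $R$. Some coefficient of $\varphi$ therefore has modulus at least $1/R$, and it must be $\beta$. With $v_j=\beta_0/\beta$ we obtain
$$|v_j|\le\frac1{2R},\qquad\sum_{i\ge1}\Big|\frac{\beta_i}{\beta}\Big|\le\frac{mR^2\alpha}{\Delta}\le\frac1{2R}.$$
Applying $\varphi$ to the polynomials $1$ and $t$ now gives $|\varphi(t)/\varphi(1)-j|\le2(K+m)/R<1/2$. Different indices $j$ thus select different hyperplanes, and every hyperplane is selected.

A clause column $x$ is within $\alpha$ of the hyperplane selected by some $j$. By the choice of $\Delta$,
$$|x(j)+v_jx(K+j)|\le R\alpha+1\le A.$$
By (1), $j\in I$ and the relaxed test on $v_j$ holds. ∎

**Repeated variables.** Suppose a variable may occur up to four times in a clause. Make seven copies of each variable. Replace each clause by all its *versions*, in which the tests are applied to pairwise distinct copies. A solution of the original clause satisfies all versions when the copies are set equal.

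Conversely, suppose an assignment satisfies the $A$-relaxations of all versions. Declare a test *accepted* if at least four copies pass its relaxation. Then every original clause contains an accepted test. Otherwise each of its tests fails on at least four copies, and we could greedily choose distinct failing copies. If $4A\theta<1$, two opposite tests cannot both be accepted, by Lemma 3(ii).

We always apply Lemma 4 with $\theta=1/(2\Gamma)$. Then $4A\theta=2/R^2<1$, and the coordinates of $v(z)$ lie in $[0,1/\Gamma]$.

### B. Proof of Theorem 2

Put $\eta_0=\eta/(d+1)$ and $\kappa=\varepsilon/(2d)$. We prove the following by induction on $e=0,\dots,d$.

**Claim.** *For every finitely supported probability measure $\mu$ on an affine space of dimension $e$, there are a probability measure $\nu\le\Lambda_e\mu$ and a point $v^*$ of that space such that, for every affine function $f$,*
$$\nu\{|f|\le1\}\ge(e+1)\eta_0\quad\Longrightarrow\quad|f(v^*)|\le(1+2\kappa)^e.\tag{2}$$

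For $e=0$ take $\Lambda_0=1$. For $e\ge1$, we try to zoom in repeatedly on sets that stay away from all hyperplanes spanned by earlier sample points. If this is ever impossible, many of the sets lie near one hyperplane and the dimension drops.

By the net theorem, each finitely supported probability measure in dimension at most $d$ has a set of at most $N_0=(2d/\eta)^{O(1)}$ support points that meets every slab of measure at least $\eta_0$. Call such a set a *net*. Define
$$L=\Big\lceil\frac{d+1}{\eta_0}\Big\rceil,\qquad Q=(LN_0)^d,\qquad\xi=\frac{\kappa}{2d+2},\qquad G=\Big\lceil\frac{2d}{\kappa\xi}\Big\rceil^d,$$
$$\gamma=\frac{\eta_0}{Q\Lambda_{e-1}},\qquad t=(2d/\gamma)^{22d^2},\qquad\Lambda_e=(tG)^L.$$

We attempt to construct sets $\operatorname{supp}\mu=\sigma_1\supset\sigma_2\supset\dots\supset\sigma_{L+1}$ with $\mu(\sigma_{\ell+1})\ge\mu(\sigma_\ell)/(tG)$.

Given $\sigma_\ell$ with $\ell\le L$, let $\mu_\ell=\mu(\cdot\mid\sigma_\ell)$ and choose a net $X_\ell\subset\sigma_\ell$ for $\mu_\ell$. For each nonempty set of at most $e$ points of $X_1\cup\dots\cup X_\ell$, choose a nonconstant affine function vanishing on it. This gives a family $\mathcal G_\ell$ of at most $Q$ functions. Let $\pi$ be the distribution from Lemma 2 for $\mu_\ell$ and $\gamma$. Say that $\tau$ is *near* $g$ if $g$ vanishes somewhere on $(\operatorname{conv}\tau)^\kappa$.

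*Case 1: every $\tau$ in the support of $\pi$ is near some $g\in\mathcal G_\ell$.* Then for one fixed $g$, the event that $\tau$ is near $g$ has probability at least $1/Q$. Let $\pi'$ be $\pi$ conditioned on this event. For each such $\tau$, choose $p(\tau)\in(\operatorname{conv}\tau)^\kappa$ with $g(p(\tau))=0$.

Apply the induction hypothesis in the hyperplane $\{g=0\}$ to the image of $\pi'$ under $p$. It gives a point $v^*$ and a new measure. Pulling back the density shows that this measure is the image of a distribution $\omega\le\Lambda_{e-1}\pi'\le Q\Lambda_{e-1}\pi$. Put
$$\nu=\sum_\tau\omega(\tau)\,\mu(\cdot\mid\tau).$$
Each $\tau$ has $\mu(\tau)\ge1/\Lambda_e$, so $\nu\le\Lambda_e\mu$.

Let $S=\{|f|\le1\}$ satisfy $\nu(S)\ge(e+1)\eta_0$. Under $\omega$, the set $\tau$ meets $S$ with probability at least $(e+1)\eta_0$. It is split by $S$ with probability at most $Q\Lambda_{e-1}\gamma=\eta_0$. So with probability at least $e\eta_0$ we have $\tau\subset S$, and hence $|f(p(\tau))|\le1+2\kappa$. The induction hypothesis for $f/(1+2\kappa)$ gives (2), and the construction stops.

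*Case 2: some $\tau$ in the support of $\pi$ is near no $g\in\mathcal G_\ell$.* Then $\min_\tau|g|>\kappa\operatorname{osc}_\tau g$ for all $g\in\mathcal G_\ell$.

Fix $p_0\in\tau$. By Lemma 1(i), there are at most $d$ points $p_i\in\tau$ such that each point of $\tau$ is $p_0+\sum\lambda_i(p_i-p_0)$ with $|\lambda_i|\le1$. Divide the cube of coefficients into at most $G$ cubes of side at most $\kappa\xi/d$. Let $\sigma_{\ell+1}$ be the heaviest of the resulting parts of $\tau$. Every affine $g$ satisfies $\operatorname{osc}_{\sigma_{\ell+1}}g\le\kappa\xi\operatorname{osc}_\tau g$. Hence
$$g(v')\ne0\quad\text{and}\quad|g(v)/g(v')-1|\le\xi\qquad(g\in\mathcal G_\ell;\ v,v'\in\sigma_{\ell+1}).\tag{3}$$

It remains to treat the situation in which Case 2 occurs $L$ times. Take any $v^*\in\sigma_{L+1}$, and let $\nu=\frac1L\sum_{\ell\le L}\mu_\ell\le\Lambda_e\mu$.

Let $S=\{|f|\le1\}$ satisfy $\nu(S)\ge(e+1)\eta_0\ge2\eta_0$. Then $\mu_\ell(S)\ge\eta_0$ for at least $\eta_0L\ge d+1$ values of $\ell$. So we can choose $u_i\in S\cap X_{\ell_i}$ for $i=0,\dots,e$, with $\ell_0<\dots<\ell_e$.

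Let $g_0=1$. For $i\ge1$, take the member of $\mathcal G_{\ell_{i-1}}$ chosen for $\{u_0,\dots,u_{i-1}\}$, and rescale it to a function $g_i$ with $g_i(v^*)=1$. The points $u_i,\dots,u_e$ and $v^*$ all lie in $\sigma_{\ell_{i-1}+1}$. By (3), the matrix $M=(g_i(u_j))_{i,j=0}^e$ is upper triangular, and its entries on and above the diagonal are within $\xi$ of $1$.

Thus $M$ is invertible, and $g_0,\dots,g_e$ is a basis of the affine functions. Let $M\lambda=\mathbf 1$. The identity $g(v^*)=\sum_j\lambda_jg(u_j)$ holds for this basis, and hence for $f$.

Write $M=J+Z$, where $J$ is the upper triangular matrix of ones and $|Z_{ij}|\le\xi$. The vector $J^{-1}\mathbf 1$ is the last coordinate vector, and $J^{-1}$ has $\ell_1$ operator norm at most $2$. From $\lambda=J^{-1}\mathbf 1-J^{-1}Z\lambda$ we get
$$\|\lambda\|_1\le1+2(d+1)\xi\|\lambda\|_1=1+\kappa\|\lambda\|_1.$$
So $|f(v^*)|\le\|\lambda\|_1\le1+2\kappa$. This proves the Claim.

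The definitions give $\log\Lambda_e\le(2d/\eta)^{O(1)}\big(\log\Lambda_{e-1}+\log(2/\varepsilon)\big)$, so $\Lambda=\Lambda_d$ obeys the stated bound.

Finally, let $P$ be convex with $\nu(P)\ge\eta$, and let $P_0=\operatorname{conv}(P\cap\operatorname{supp}\nu)$. Let $y$ be a linear functional with range $[c_1,c_2]$ on $P_0$. Apply (2) to $(y-\frac{c_1+c_2}2)/s$ for every $s>\frac{c_2-c_1}2$. Since $(1+2\kappa)^d\le1+2\varepsilon$, we obtain
$$y(v^*)\le c_2+\varepsilon(c_2-c_1)=\max_{P_0^\varepsilon}y.$$
As $y$ is arbitrary, $v^*\in P_0^\varepsilon\subset P^\varepsilon$. ∎

### C. Proof of Theorem 1

*Upper bound.* Let $\Lambda$ be given by Theorem 2 with $\eta=1/(2k)$, and let $\delta=1/(2\Lambda)$. Choose $h=(2dk/\delta)^{O(1)}$ so that
$$(hk+1)^d\exp(-\delta(h-d))<1.\tag{4}$$
Suppose every $h$ or fewer members of $\mathcal F$ intersect. Choose a witness point for each such subfamily, and replace each piece by the convex hull of the witnesses that it contains. The hypothesis persists and the sets only shrink. So we may assume the pieces are compact.

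We first show that for any probability distribution on $\mathcal F$, some point lies in members of total probability at least $1-\delta$. Draw $h$ members independently. One piece can be chosen from each so that the chosen pieces intersect. Let $v$ be the point of their intersection nearest the origin.

Apply Helly's theorem to these pieces together with the open ball of radius $\|v\|$ about the origin. It shows that $v$ is already the nearest point of the intersection of at most $d$ of the pieces; if $v=0$, no piece is needed. Thus $v$ is described by at most $d$ pairs consisting of the index of a draw and the index of a piece. There are at most $(hk+1)^d$ descriptions.

Fix a description and condition on the draws that it uses. If the described point misses members of total probability greater than $\delta$, it lies in all the other draws with probability at most $\exp(-\delta(h-d))$. By (4), for some outcome this happens for no description. The point $v$ of that outcome is as required.

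By the minimax theorem, there is a finitely supported $\mu$ with $\mu(F)\ge1-\delta$ for all $F\in\mathcal F$. Take $\nu$ and $v^*$ from Theorem 2. Each $F$ has $\nu(F)\ge1-\Lambda\delta=1/2$, so one of its pieces has measure at least $1/(2k)$. Hence $v^*\in F^\varepsilon$ for every $F\in\mathcal F$.

*Lower bound.* Let $T$ consist of all vectors in $\mathbb Z_{\ge0}^a$ with sum at most $q$, so that $b=\binom{a+q}a$. Put $A=1+2\varepsilon$ and take $\theta<1/(4A)$. We work in $\mathbb R^{2a}$, adding an unused coordinate if $d$ is odd.

Let $P_y$ be the convex set on which all tests of $\mathrm{Eq}(y)$ hold, and let $N_y$ be the union of the slabs of $\mathrm{Not}(y)$. Put
$$F_y=N_y\cup P_{y0}\cup P_{y1}\quad(|y|<b),\qquad F_z=N_z\quad(|z|=b).$$
Each set has at most $2q+4\le k$ pieces. By Lemma 3(i), $v(z)$ lies in every member other than $F_z$. So any fewer than $2^b$ members have a common point.

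Suppose a point lies in all the enlargements, and accept the tests whose $A$-relaxations it passes. Every step clause then contains an accepted test, and so does every $\mathrm{Not}(z)$. This contradicts Lemma 3(ii) and (iii). ∎

### D. Proof of Theorem 3

*Upper bound.* We may assume $\operatorname{opt}(\mathbf W)>0$ and scale so that $\operatorname{opt}(\mathbf W)=1$.

We first treat subspaces lying in a fixed space $E\subset\mathbb R^m$ of dimension $e\ge1$. We claim there is a set $C(E)$ of at most $2^{2^{\mathrm{poly}(Kre/\varepsilon)}}$ columns such that no union of $K$ subspaces of $E$, each of dimension at most $r$, is within $1-\varepsilon/2$ of all of $C(E)$.

It suffices to consider subspaces of dimension $r'=\min(r,e)$. Let $\delta=\varepsilon/10$. A $\delta/2$-net of their orthogonal projections, in operator norm, gives at most $(5/\delta)^{e^2}$ subspaces $V$. Every $r'$-dimensional $S\subset E$ is then the graph of a linear map $X:V\to E\cap V^\perp$ with $\|X\|\le\delta$, for one of these $V$.

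For an arbitrary such map $X$, of any norm, with graph $S$, put $f_{x,V}(X)=x-\Pi_Vx-X\Pi_Vx$. This is affine in $X$. It is linear in $x$ and vanishes for $x\in S$, so
$$\operatorname{dist}(x,S)\le\|f_{x,V}(X)\|\le(1+\|X\|)\operatorname{dist}(x,S).\tag{5}$$

Fix $V_1,\dots,V_K$ from the net, and let $\rho=(1+\delta)(1-\varepsilon/2)$. To each column $x$ associate the $K$-union
$$F_x=\bigcup_{j=1}^K\big\{(X_1,\dots,X_K):\|f_{x,V_j}(X_j)\|\le\rho\big\}$$
in a space of dimension at most $Kre$. By (5), a common point of the $\delta$-enlargements would give $\operatorname{opt}(\mathbf W)\le(1+2\delta)\rho<1$. So some $h(Kre,K,\delta)$ or fewer of the sets $F_x$ have no common point. Collect the corresponding columns over all choices of $V_1,\dots,V_K$. By the second inequality in (5), this set $C(E)$ has the claimed property, and Theorem 1 bounds its size.

Now let $k=Kr$. By Lemma 1(ii), there is a subspace $E_0$ with $1\le\dim E_0\le k$ within distance $k+1$ of every column. Form a tree of depth $D=\lceil64(k+2)^6/\varepsilon^2\rceil$ with root $E_0$, in which the children of $E$ are the spaces $E+\operatorname{span}(x)$, $x\in C(E)$. Let $C$ be the union of the sets $C(E)$ over all nodes. All these spaces have dimension at most $k+D$, so $|C|\le2^{2^{\mathrm{poly}(Kr/\varepsilon)}}$.

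Suppose $\operatorname{opt}(C)\le1-\varepsilon$, as witnessed by $S_1,\dots,S_K$. For $x\in C$, let $s_x\in\bigcup S_j$ satisfy $\|x-s_x\|\le1-\varepsilon$. The vectors $\Pi_{E_0^\perp}s_x$ have norm at most $k+2$ and span a space of dimension at most $k$. Choose a basis $y_1,\dots,y_{k'}$ among them by Lemma 1(i).

At a node $E$, the subspaces $\Pi_ES_j$ lie in $E$. So some $x\in C(E)$ has $\|x-\Pi_Es_x\|>1-\varepsilon/2$. With $\Pi=\Pi_{E^\perp}$,
$$\frac\varepsilon4<\|x-\Pi_Es_x\|^2-\|x-s_x\|^2=\|\Pi x\|^2-\|\Pi x-\Pi s_x\|^2\le2\langle\Pi x,s_x\rangle.$$
The unit vector $u=\Pi x/\|\Pi x\|$ therefore has $\langle u,s_x\rangle>\varepsilon/(8(k+1))$. Since $u\perp E_0$, the Cauchy–Schwarz inequality gives
$$\sum_i\langle u,y_i\rangle^2>\frac{\varepsilon^2}{64k(k+1)^2}.$$
Move to the child $E+\operatorname{span}(x)$ and repeat. This yields $D$ orthonormal vectors $u$. Bessel's inequality gives
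$$\frac{D\varepsilon^2}{64k(k+1)^2}<\sum_i\|y_i\|^2\le k(k+2)^2,$$
contrary to the choice of $D$.

*Lower bound.* We may take $\alpha$ to be an integer. Let $T$ consist of the vectors in $\{0,1\}^a$ with exactly $q$ ones, so that $b=\binom aq$. Take all step clauses and all clauses $\mathrm{Not}(z)$ with $|z|=b$. Each has at most $2q+4$ tests, and no variable occurs in it more than four times. Pass to versions in $14a$ variables, add unused variables to reach $K$, and apply Lemma 4.

If $\operatorname{opt}(\mathbf W)\le\alpha$, then Lemma 4(ii) gives an assignment for which every clause contains an accepted test. This contradicts Lemma 3(iii).

On the other hand, a set of fewer than $2^b$ columns contains no version of $\mathrm{Not}(z)$ for some $z$. The point $v(z)$ satisfies all other clauses, so Lemma 4(i) gives $\operatorname{opt}(C)\le1$. ∎

### E. Proof of Theorem 4

Consider a graph with $N\ge4$ vertices and an integer $2\le k\le N$. Label the vertices by distinct binary strings of length $b=\lceil\log_2N\rceil$. Suppose $a$ and $q$ are such that $\{0,1\}^a$ contains $b$ vectors with at most $q$ ones, and let $T$ be such a set.

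Take $k$ disjoint copies of the variables and step clauses of the encoding. For all $i<j$, and all pairs $z,z'\in\{0,1\}^b$ that are not the labels of two adjacent vertices, add the clause
$$\mathrm{Not}^{(i)}(z)\vee\mathrm{Not}^{(j)}(z'),$$
where the superscript indicates the copy. All clauses have at most $4q+4$ tests, with no variable occurring more than four times.

Pass to versions, so that there are $K=14ka$ variables. Apply Lemma 4 with $m\ge8q+9$ and $\alpha=2^n$. This is not circular, since the number $n$ of columns does not depend on $\alpha$. The exponents of $\theta$ are at most $b2^b+1$. The construction therefore takes time polynomial in $N$, $a$, $m$ and $7^q$.

If $z_1,\dots,z_k$ label a clique, then $v(z_1),\dots,v(z_k)$ satisfy all clauses by Lemma 3(i). Hence $\operatorname{opt}(\mathbf W)\le1$.

Conversely, suppose $\operatorname{opt}(\mathbf W)\le2^n$. Lemmas 4(ii) and 3(iii) give strings $z_1,\dots,z_k$ such that no test of $\mathrm{Not}^{(i)}(z_i)$ is accepted, for any $i$. Every clause contains an accepted test, so no clause was added for any pair $z_i,z_j$. These strings label a clique.

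For (i), take $q=\lfloor(m-9)/8\rfloor$ and $a=\lceil qb^{1/q}\rceil$. Then $\binom aq\ge(a/q)^q\ge b$. Since $\gamma<q$,
$$K^\gamma\le(28kq)^\gamma\, b^{\gamma/q}\le b+g(k)$$
for a computable $g$. As $2^b\le2N$, the supposed algorithm would solve Clique in time $2^{g(k)}N^{O(1)}$.

For (ii), take $a=q=\lceil\log_2b\rceil$ and $m=8q+9$. Then $7^q=b^{O(1)}$ and
$$\log_2b\le K+m\le62k\log_2b.$$
Once $N$ exceeds a computable function of $k$, we have $\psi(K+m)\ge62k$, and so $2^{2^{(K+m)/\psi(K+m)}}\le2^b\le2N$. Smaller graphs are handled by exhaustive search. Again Clique would be fixed-parameter tractable. ∎

### F. Proofs of Corollaries

*Proof of Corollary 1.* We use Clarkson's doubling method [27], with $H=H(K,r,\varepsilon)$ from Theorem 3. Represent subspaces by their orthogonal projections. The set of points at distance greater than $1$ from $K$ subspaces is then an intersection of $K$ halfspaces in the variables $xx^{\mathsf T}$. These sets have VC dimension $\mathrm{poly}(K,m)$.

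Give every column weight $1$. In each round, sample $s=\mathrm{poly}(K,m)H\log H$ columns according to their weights. If the sample has fitting error greater than $1$, output the first statement. Otherwise find subspaces within distance $1$ of the sample. If the columns at distance greater than $1$ from them carry at most a fraction $1/(2H)$ of the weight, double their weights and call the round successful. By the net theorem, each round stops the algorithm or succeeds with probability at least $1/2$. After $U=\lceil6H\ln n\rceil+1$ successful rounds, output the second statement.

If that statement were false, Theorem 3 would give at most $H$ columns with fitting error greater than $1$. One of them is doubled in each successful round. Hence $2^{U/H}\le n\exp(U/(2H))$, contrary to the choice of $U$.

Each round solves a Boolean combination of $O(K(s+m^2))$ conditions of degree at most two in $Km^2$ real variables. The algorithm of [28] decides such a system and finds an algebraic solution in time $s^{\mathrm{poly}(K,m)}|\mathbf W|^{O(1)}$. The conditions for the remaining columns can be evaluated at that solution within the same bound. ∎

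*Proof of Corollary 2.* Let $r=m-1$. If $\operatorname{opt}(\mathbf W)\le1$, the returned partition has cost at most $n2^n$. If $\operatorname{opt}(\mathbf W)>2^n$, every partition has cost greater than $4^n$. The cost of a partition with parts $\mathbf W_j$ is $\sum_j\lambda_{\min}(\mathbf W_j\mathbf W_j^{\mathsf T})$, which can be computed to additive error $1/2$ in polynomial time. This would solve the problem of Theorem 4. ∎

*Proof of Corollary 3.* To a convex set $P$ associate the $K$-union $\bigcup_j\{(v_1,\dots,v_K):v_j\in P\}$ in $\mathbb R^{Kd}$. Its enlargement is the $K$-union associated with $P^\varepsilon$. Apply Theorem 1. ∎

## VII. Concluding Remarks

A bounded number of columns determines how well any matrix is fitted by a union of subspaces, with no independence, genericity, or noise assumption. The price is doubly exponential, and in the worst case no algorithm avoids it unless $\mathrm{FPT}=\mathrm W[1]$. Fast methods with guarantees, such as those sought in [1], must therefore use some further property of the data. The hard matrices have entries of polynomial binary length but of very different magnitudes. Some such spread is unavoidable in Theorem 3(ii), in view of the coresets for bounded integer data [10].

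**Future Directions**

- For fixed $k$ and growing $d$, Theorem 1 leaves a gap between $2^{d^{\Omega(k)}}$ and a double exponential in $d$. Is $\log\log h(d,k,\varepsilon)$ of order $\log\binom{d+k}{d}$ whenever $d$ and $k$ are both large?
- The upper and lower bounds in Theorem 3 are both doubly exponential, but their second exponents do not match. In particular, we do not know whether $2^{\mathrm{poly}(K)}$ columns suffice when $r$ and $\varepsilon$ are fixed.
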